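# A cosine law for the weighted kernel mixture estimate: Application to false discoveries when signals are absent or weak

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted kernel algorithm of Robin, Bar-Hen, Daudin and Pierre is told that a proportion $a$ of the data is non-null, and it must put this mass somewhere. We ask where the mass goes when the data are null or nearly null. We use the Gaussian kernel on the probit scale, with $a=n^{-\beta+o(1)}$ and a bandwidth $h\le1$ such that $h^2=n^{-\gamma+o(1)}$, $\gamma<\min(\beta,1-\beta)$. After rescaling, the estimated alternative density converges to $\frac\pi4\cos\frac{\pi t}2$ on $[-1,1]$. For fixed $h$, the number of false discoveries is an explicit multiple of $hna/\log^{3/2}(1/a)$. Under the complete null, if $h^2\log n\to c$, the number of discoveries at nominal FDR $\alpha$ is bounded in probability for $0<c<\log(1/\alpha)$. It diverges for $c=0$ and for $c>\log(1/\alpha)$.

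**Key words:** Bandwidth, Fixed point, Local FDR, Sparse mixture, Weighted kernel estimate.

## 1 Introduction

Let $X_1,\dots,X_n$ be probit transforms of $p$-values, to which one fits the mixture
$$g=af+(1-a)\phi .$$
Here $\phi$ is the standard normal density, with cdf $\Phi$. Given $a$ and the kernel $k_h(x)=\phi(x/h)/h$, [Robin *et al.* (2007)] estimate $f$ and the posterior probabilities by solving
$$\widehat f(x)=\frac{\sum_i\tau(X_i)k_h(x-X_i)}{\sum_i\tau(X_i)},\qquad \tau=\frac{a\widehat f}{a\widehat f+(1-a)\phi}. \tag{1}$$
They prove that the solution is unique and can be computed by iteration. At nominal FDR $\alpha\in(0,1)$, the discoveries are the $R_\alpha$ smallest observations, where
$$R_\alpha=\max\Big\{i\ge0:\ \sum_{j\le i}\big(1-\tau(X_{(j)})\big)\le\alpha i\Big\}.$$

The fitted alternative always has mass $a$. We ask where this mass goes when almost no observation stands out from the null. The question arises in two situations:

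- all hypotheses are null, but the estimate of $a$ is positive and of order $n^{-1/2}$;
- the value of $a$ is correct, but the signals are rare and weak.

The method is distributed as `kerfdr` ([Guedj *et al.* (2009)]). [Nguyen and Matias (2014)] noted that its large-sample behaviour was unknown. They obtained rates for a non-iterative substitute, with $a$ bounded away from zero, and [Chagny *et al.* (2022)] gave an adaptive estimate of the same kind. [Shen *et al.* (2018)] proved convergence of the iterations for a smoothed likelihood variant. We know of no limit theorem for (1) when $a\to0$, which is the sparse setting of [Donoho and Jin (2004)].

The mechanism we find has relatives outside statistics. With sums replaced by integrals, (1) describes a steady state of a growth-dispersal model ([Kot and Schaffer (1986)]). A sinusoidal profile on an interval whose length is set by a cutoff is central to [Brunet and Derrida (1997)]. Here the interval is selected by the mass constraint, and the equation contains the empirical measure, whose fluctuations are large in the tails.

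Section 2 proves the cosine law. Section 3 counts the false discoveries for wide bandwidths. Section 4 finds the bandwidths that keep their number bounded under the complete null.

## 2 Limit of the estimated density

### 2.1 Notation and assumption

Let $P_n$ be the empirical measure, $P_0$ the standard normal law, $K$ the convolution by $k_h$, and $\|\cdot\|$ the norm of $L^2(\mathbb R)$. Put
$$m=\frac a{1-a},\qquad u=m\widehat f,\qquad \nu=\tau P_n,\qquad \lambda=\frac m{\nu(\mathbb R)}.$$
Then (1) reads
$$u=\lambda K\nu,\qquad \tau=\frac u{u+\phi},\qquad \int u=m. \tag{2}$$
In particular $\tau\phi=u(1-\tau)$, $u\le m/h$ and $\int|u'|\le m/h$.

We consider any sequence of data sets, proportions and bandwidths with the following property.

**Assumption (A).** We have $a\to0$ and, for a fixed $\delta\in(0,1)$,
$$a^{1-\delta}\le h^2\le1,\qquad \sup_I\Big|\sqrt{P_n(I)}-\sqrt{P_0(I)}\Big|\le\rho:=\sqrt{a^{1+\delta}h^2},$$
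where $I$ ranges over all intervals, bounded or not.

This assumption is deterministic. It allows dependent observations and data-driven values of $a$ and $h$.

Define $L$ and $T>0$ by
$$L=\sqrt{2\log(h^2/a)},\qquad \phi(T)=\rho^2/h .$$
Throughout, $C$ is a constant that may change from line to line, and inequalities are meant far enough along the sequence. We have $L^2\asymp\log(1/a)$ and $L\le T\le CL$. We write $A\lesssim B$ for $A\le CL^CB$. The symbol $\omega$ denotes any quantity that is $O(L^{-j})$ for every $j$, such as $a^{\delta}$ or $e^{-L}$.

With $D(x)=P_n(-\infty,x]-\Phi(x)$, Assumption (A) gives
$$|D|\le C\rho\sqrt\phi\ \text{ on }[-T,T],\qquad (P_n+P_0)(|x|>T)\le C\rho^2/h. \tag{3}$$

### 2.2 The cosine law

**Theorem 1** *Under (A), the density $t\mapsto L\widehat f(Lt)$ converges to*
$$f_\infty(t)=\frac\pi4\cos\Big(\frac{\pi t}2\Big)\mathbf 1_{|t|\le1}$$
*in $L^1(\mathbb R)$ and in the Sobolev space $H^1(\mathbb R)$, hence uniformly. Moreover $\lambda-1\sim\pi^2h^2/(8L^2)$.*

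We show that $u$ nearly attains equality in Wirtinger's inequality on $[-L,L]$. Two lemmas are needed. All lemmas are proved in the Appendix.

**Lemma 1** *Under (A), $1/\lambda\ge1-(1+o(1))\pi^2h^2/(8L^2)$.*

**Lemma 2** *Under (A),*
$$P_n(u\tau)\le\Big(1+\frac{h^2}{L^3}\Big)\|u\|^2-\frac12\int u^2\tau+\frac{h^2}L\|u'\|^2+\omega a^2h^2 .$$

**Proof of Theorem 1.** By Lemma 1 and (3), $\lambda\nu(|x|>T)=o(a)$. Hence
$$\int_{|x|>2T}u=o(a), \tag{4}$$
and the Cauchy–Schwarz inequality gives $\|u\|^2\ge a^2/(CL)$.

Let $\mathcal Fu$ be the Fourier transform of $u$. From (2),
$$P_n(u\tau)=\int u\,d\nu=\frac1{2\pi\lambda}\int|\mathcal Fu(\xi)|^2e^{h^2\xi^2/2}d\xi\ge\frac1\lambda\Big(\|u\|^2+\frac{h^2}2\|u'\|^2\Big).$$
Together with Lemma 2, this yields
$$\Big(\frac1{2\lambda}-\frac1L\Big)h^2\|u'\|^2+\frac12\int u^2\tau\le\Big(1-\frac1\lambda+\frac{2h^2}{L^3}\Big)\|u\|^2. \tag{5}$$
By Lemma 1,
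$$\|u'\|^2\le(1+o(1))\frac{\pi^2}{4L^2}\|u\|^2,\qquad \int u^2\tau\le\frac{Ch^2}{L^2}\|u\|^2 .$$
At each point with $|x|\ge L$, either $\tau\ge h^2/L$, or $u\le2h^2\phi/L\le(a/L)e^{-(x^2-L^2)/2}$. Therefore
$$\int_{|x|\ge L}u^2\le\frac L{h^2}\int u^2\tau+\frac{Ca^2}{L^3}=o(\|u\|^2).$$

Set $U(t)=\sqrt L\,u(Lt)/\|u\|$. Then $\|U\|=1$, $\|U'\|\le\pi/2+o(1)$ and $\int_{|t|>1}U^2\to0$. Every subsequence has a further subsequence that converges weakly in $H^1$ and strongly in $L^2$. The limit is nonnegative, has norm one, vanishes outside $[-1,1]$, and its derivative has norm at most $\pi/2$. By the equality case of Wirtinger's inequality, it is $\cos(\pi t/2)\mathbf 1_{|t|\le1}$.

The norms of the derivatives then converge, so the convergence is strong in $H^1$. By (4) and $T\le CL$, it also holds in $L^1$. Since $L\widehat f(Lt)=U(t)/\int U$, the first claim follows. Finally, $\|u'\|/\|u\|\sim\pi/(2L)$, so (5) gives the lower bound on $1-1/\lambda$ that matches Lemma 1. ■

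### 2.3 Sampling models

We now take independent observations with density $g$. The tuning parameters, which may depend on the data, satisfy
$$a=n^{-\beta+o_P(1)},\qquad h\le1,\qquad h^2=n^{-\gamma+o_P(1)},\qquad 0\le\gamma<\min(\beta,1-\beta). \tag{6}$$

**Proposition 1** *Assume (6) and put $\varepsilon=n^{-\beta}$. In each of the following cases there is a $\delta$ for which the inequalities in (A) hold with probability tending to one:*

*(a) $g=\phi$;*

*(b) $g=\varepsilon f+(1-\varepsilon)\phi$, where $f$ is fixed and $\int f^2/\phi<\infty$;*

*(c) $g=\varepsilon f+(1-\varepsilon)\phi$, where $f=\phi(\cdot+\mu)$, $\mu=\sqrt{2r\log n}$, $r<\beta$ and $\gamma=0$.*

Conclusions proved under (A) therefore hold in probability in these models.

**Proof.** Let $G$ be the law of the data. The relative Vapnik–Chervonenkis inequality ([Boucheron *et al.* (2005)], Theorem 5.1) gives, with probability tending to one and for all intervals,
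$$|P_n(I)-G(I)|^2\le C\max\{P_n(I),G(I)\}\frac{\log n}n. \tag{7}$$
The supremum in (A) is thus at most $C\sqrt{\log n/n}+\|\sqrt g-\sqrt\phi\|$. It suffices that $\|\sqrt g-\sqrt\phi\|^2=O(n^{-\beta'})$ for some $\beta'>\beta+\gamma$. For $0<\kappa\le1$ and $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le|y|^{1+\kappa}$, so
$$\|\sqrt g-\sqrt\phi\|^2\le\varepsilon^{1+\kappa}\Big(1+\int f^{1+\kappa}\phi^{-\kappa}\Big).$$
In case (b), take $\kappa=1$. In case (c), the integral equals $n^{\kappa(1+\kappa)r}$, and we take $\kappa$ with $(1+\kappa)r<\beta$. ■

**The estimate forgets $f$.** In case (b) with $\beta<1/2$ and $a=\varepsilon$, the function $\Phi+D/a$ is a uniformly consistent estimate of the alternative cdf. The information is in the data, yet the limit in Theorem 1 does not depend on $f$. For $2/5<\beta<1/2$ this happens with the usual bandwidth $h\asymp n^{-1/5}$.

The threshold $r=\beta$ in case (c) is sharp.

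**Proposition 2** *In the Gaussian model (c), suppose instead that $r>\beta$, that $a=\varepsilon$ and that $h$ is fixed. Then $\int|\widehat f-Kf|\to0$ in probability.*

**Proof.** Split $P_n=P_n^0+P_n^1$ and $\nu=\nu^0+\nu^1$ according to null and non-null observations. Fix $q$ with $\beta<q<\min(r,1)$, and put $s=\sqrt{2q\log n}$. Applying (7) to the null observations and integrating by parts, we get, uniformly in $y$,
$$W(y):=\int_{[-s,s]}\frac{k_h(x-y)}{\phi(x)}P_n^0(dx)\le\int_{-s}^sk_h(x-y)\,dx+o_P(1).$$
Since $\tau\le u/\phi$,
$$\nu^0(\mathbb R)\le\lambda\int W\,d\nu+o_P(a). \tag{8}$$
Thus $\theta:=\nu^0(\mathbb R)/a\le1+o_P(1)$, and $\lambda\ge1/3$ with probability tending to one.

Take a unit interval at bounded distance from $-\mu$, and let $t$ be the least value of $\tau$ at the observations in it. By (2), $t/(1-t)\ge t\,n^{r-\beta+o_P(1)}$, so $t\to1$. Hence $P_n^1-\nu^1$ has mass $o_P(a)$, and $\lambda=1/(1+\theta)+o_P(1)$.

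As $\mu-s\to\infty$, we have $\int W\,d\nu^1=o_P(a)$. Now (8) becomes $\theta\le\theta/(1+\theta)+o_P(1)$, so $\theta\to0$. Consequently $\widehat f-KP_n^1/a\to0$ in $L^1$. The law of large numbers, after translation by $\mu$, completes the proof. ■

## 3 Number of false positives

The discoveries are made near $-L$, where $f_\infty$ vanishes. To count them we need the size of $u$ at this edge. Define $b$, $x_*>0$ and $z_\alpha>0$ by
$$b=\frac{\pi^2ha}{8\sqrt2\,L^2},\qquad\phi(x_*)=b,\qquad 1-\frac{\log(1+z_\alpha)}{z_\alpha}=\alpha .$$

**Theorem 2** *Assume (A) and $hL/\sqrt{\log L}\to\infty$, which holds for fixed $h$. Put $x(z)=x_*-(\log z)/L$. Then, locally uniformly in $z>0$,*
$$1-\tau(\pm x(z))\to\frac z{1+z},$$
*and*
$$R_\alpha\sim\frac{\pi^2z_\alpha}{32}\,\frac{h\,n\,a}{\log^{3/2}(1/a)} .$$

The proof uses two lemmas. The first is a known property of normal mixtures (see [Jiang and Zhang (2009)]). The second, an identity of Pohozaev type, relates the edge of the cosine to its centre.

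**Lemma 3** *Let $\Lambda=\sqrt{2\log(k_h(0)/\widehat f)}$. Then $|u'|/u\le\Lambda/h$, and $\Lambda$ is $(1/h)$-Lipschitz.*

**Lemma 4** *Under the assumptions of Theorem 2, there is $x_0=o(L)$ such that $-\int_{x_0}^\infty\tau uu'\sim b^2/2$.*

**Proof of Theorem 2.** Put $d=h\sqrt{\log L}$ and $J=[L-d,L+d]$. We have $h\ge1/L$ and $e^{-Ld}=\omega$. Hence $\tau\le m/(h\phi)\le\omega$ for $|x|\le L-d$, and $u(1-\tau)\le\phi\le\omega a$ for $x\ge L+d$. Lemma 4 and an integration by parts give
$$(1+o(1))\frac{b^2}2=-\int_J\tau uu'+\frac{u(L+d)^2}2=\frac12\int_Ju^2\tau'+\omega a^2. \tag{9}$$

If $u<aL^{-8}$ throughout $J$, the middle expression is $O(a^2L^{-7})$. This is impossible because $b^2\ge a^2/(CL^6)$. So $\Lambda\le C\sqrt{\log L}$ at some point of $J$, and then on all of $J$ by Lemma 3. Thus, on $J$,
$$u\ge aL^{-C},\qquad |u'|/u=o(L).$$

The function $y=\log(u/\phi)$ therefore has derivative $(1+o(1))L$ on $J$, and its values at the two ends tend to $-\infty$ and $+\infty$. Let $\xi$ be its zero. On $J$ we have $\tau=e^y/(1+e^y)$ and $u=u(\xi)e^{o(1)|y|}$, uniformly. Taking $y$ as the variable of integration, dominated convergence gives $\int_Ju^2\tau'\sim u(\xi)^2$. By (9), $\phi(\xi)=u(\xi)\sim b$, that is, $\xi=x_*+o(1/L)$. This proves the first claim at $+x(z)$. Reflecting the data proves it at $-x(z)$.

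By (A), $P_n(-\infty,-x(z)]\sim zb/L$. The average of $1-\tau$ over these observations thus tends to
$$\frac1z\int_0^z\frac s{1+s}\,ds=1-\frac{\log(1+z)}z ,$$
which increases from $0$ to $1$. For $z<z_\alpha$ this gives $R_\alpha\ge(1+o(1))nzb/L$.

For $z>z_\alpha$ the average exceeds $\alpha$. Since $\tau$ is monotone on $-J$, every observation between $-x(z)$ and $L-d$ has $1-\tau\ge z/(1+z)-o(1)>\alpha$. The running average therefore stays above $\alpha$ up to $L-d$. There it is $1-o(1)$, and only $o(n)$ observations remain. Hence $R_\alpha\sim nz_\alpha b/L$, and we conclude with $L^2\sim2\log(1/a)$. ■

**The constant.** The value $b$ is the slope of the limiting cosine at its edge, multiplied by $h/\sqrt2$. The same factor appears in the half-line Wiener–Hopf equation of [Spitzer (1957)].

**The discoveries are false.** In the models of Proposition 1, with $h$ as in Theorem 2, the null observations alone account for the count $nz_\alpha b/L$ to first order. The false discovery proportion thus tends to one.

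**The right tail.** Theorem 2 is symmetric even when all signals lie on the left. [Robin *et al.* (2007)] saw $\tau$ rise again for $p$-values near one in the Hedenfalk data, and attributed this to a poor fit of the null. Their value of $a$ is too large for our asymptotics to apply. Theorem 2 shows, however, that such a rise can occur with an exact null.

## 4 Choice of the bandwidth

Under the complete null every discovery is false, and the FDR equals $\Pr(R_\alpha>0)$.

**Theorem 3** *Let the $X_i$ be independent standard normal variables. Assume (6), with $h$ deterministic and $h^2\log n\to c\in[0,\infty]$. Put $c_\alpha=\log(1/\alpha)$.*

*(i) If $c=0$, then with probability tending to one $R_\alpha\ge\alpha/(8h\sqrt{\log n})$, which diverges.*

*(ii) If $0<c<c_\alpha$, then $R_\alpha=O_P(1)$.*

*(iii) If $c_\alpha<c\le\infty$, then $R_\alpha=n^{1-\max(\beta,\,c_\alpha/c)+o_P(1)}$.*

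*(iv) For fixed $c\in(0,\infty)$, both $\liminf_n\Pr(R_\alpha>0)$ and $\limsup_n\Pr(R_\alpha>0)$ are equivalent to $\alpha/(2\sqrt{\pi c})$ as $\alpha\to0$.*

With a narrow kernel, an isolated observation supports itself. With a wide kernel, the tails of $K\phi$ exceed those of $\phi$, and the excess is read as signal. The next three lemmas locate the range in between.

**Lemma 5** *Let $M>1$ and $s>0$. If $\lambda KP_n\le M\phi$ and $\lambda K(P_n/\phi)\le M$ on $[-s,s]$, then $1-\tau(X_i)\ge1/M-\phi(s)/\phi(X_i)$ for all $i$.*

**Lemma 6** *In the setting of Theorem 3 with $0<c<\infty$, there is $A_n=O_P(1)$ such that, for $|x|\le s\le\sqrt{2\log n}$,*
$$\max\Big\{\frac{KP_n(x)}{\phi(x)},\,K(P_n/\phi)(x)\Big\}\le e^{h^2s^2/2}+A_n\big(n\Phi(-s)\big)^{-1/3}+o_P(1),$$
*uniformly in $x$ and $s$.*

**Lemma 7** *In the setting of Theorem 3 with $c>0$, let $\beta<q<1$ and $s=\sqrt{2q\log n}$. Then $1-\tau\le e^{-cq}+o_P(1)$ uniformly on $[-s-1,-s]$.*

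**Proof of Theorem 3.** By Theorem 1, $\lambda\to1$ in probability. Keeping only the term $i=j$ in $u(X_j)$ gives
$$1-\tau(X_j)\le\sqrt{2\pi}\,nh\,\phi(X_j)/\lambda. \tag{10}$$
We also use the following observation: if all but $N$ observations have $1-\tau\ge\alpha'>\alpha$, then
$$R_\alpha\le N\alpha'/(\alpha'-\alpha). \tag{11}$$

(i) Choose $s>0$ with $\sqrt{2\pi}\,nh\phi(s)=\alpha/2$. By (10), all observations below $-s$ are discoveries. Their number is binomial, with mean at least $(1+o(1))\alpha/(4\sqrt\pi\,h\sqrt{\log n})$, and $4\sqrt\pi<8$.

(ii) Fix $M\in(e^c,1/\alpha)$ and choose $s$ with $n\Phi(-s)=N_0$. By Lemma 6, Lemma 5 applies with probability arbitrarily close to one if the constant $N_0$ is large. Fix $0<\eta<1/M-\alpha$. Only $O_P(1)$ observations have $\phi(X_i)<\phi(s)/\eta$, and (11) concludes.

(iii) Put $q_0=\max(\beta,c_\alpha/c)$ and $s=\sqrt{2q\log n}$. Let $q_0<q<1$. The observations below $-s-1$ are a vanishing fraction of those below $-s$, so Lemma 7 gives $R_\alpha\ge n^{1-q+o_P(1)}$.

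Now let $0<q<q_0$. If $q<\beta$, then $\tau\le m/(h\phi)\to0$ on $[-s,s]$. Otherwise choose $q<q'<c_\alpha/c$ and $e^{cq'}<M<1/\alpha$. Lemmas 5 and 6, used at $\sqrt{2q'\log n}$, give $1-\tau(X_i)\ge1/M-o(1)$ for $|X_i|\le s$. In both cases (11) gives $R_\alpha\le n^{1-q+o_P(1)}$.

(iv) At the smallest observation, the right side of (10) converges in law to $2\sqrt{\pi c}$ times a standard exponential variable. The lower limit is therefore at least $1-\exp\{-\alpha/(2\sqrt{\pi c})\}$.

For the upper limit, put $t=(1-2\alpha)/\alpha$, $M=e^c+1$ and $\theta=\log(t/M)$, with $\alpha$ so small that $\theta\ge2$. Define
$$z(x)=t\sqrt{2\pi}\,nh\phi(x),\qquad S_j=\sum_ie^{-(X_i-X_j)^2/2h^2}.$$
If $R_\alpha>0$, some discovery has $1-\tau(X_j)\le\alpha$. Outside an event of vanishing probability, it then satisfies $S_j\ge z(X_j)$ and, by (ii), $-\sqrt{2\log n}\le X_j\le0$.

Given $X_j=x$ in this range, $S_j-1$ is a sum of independent variables in $[0,1]$ whose total mean is at most $Mz(x)/t$. Chernoff's bound gives
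$$\Pr(S_j\ge z\mid X_j=x)\le\min\{1,e^{z-\theta(z-1)}\},\qquad z=z(x).$$
We sum over $j$ and integrate, using $n\phi(x)\,dx=dz/(t\sqrt{2\pi}\,h|x|)$. The range $z>\log^2n$ contributes $o(1)$. In the remaining range, $h|x|\to\sqrt{2c}$ uniformly. The upper limit is thus at most
$$\frac{1+e/(\theta-1)}{2t\sqrt{\pi c}},$$
which has the stated equivalent. ■

**Estimated proportion.** Take the estimate of [Storey *et al.* (2004)] with the cut at $p=1/2$, namely $\widehat a=2P_n(-\infty,0]-1$, and make no discovery if $\widehat a\le0$. Under the complete null, $\sqrt n\,\widehat a$ converges in law to a standard normal variable $Z$, so our results apply with $\beta=1/2$ on the event $\widehat a>0$. For a deterministic $h\asymp n^{-1/5}$, and for fixed $h\le1$, the FDR tends to $1/2$ at every nominal level. For fixed $h$, Theorem 2 gives the limit law
$$\frac{(\log n)^{3/2}}{\sqrt n}\,R_\alpha\ \Longrightarrow\ \frac{\pi^2z_\alpha h}{8\sqrt2}\max(Z,0).$$

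**Value of $h$.** In the setting of Theorem 3, a bandwidth $h=\sqrt{c/\log n}$ with $c>1/(4\pi)$ controls the FDR asymptotically at all sufficiently small levels. This guarantee concerns the complete null only. We have not treated the boundary $c=c_\alpha$, nor determined which regime cross-validation selects. Since $L$ grows slowly, the limits above need not be accurate approximations at usual sample sizes.

## References

[Boucheron *et al.* (2005)] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[Brunet and Derrida (1997)] Brunet, É. and Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. *Phys. Rev. E.* **56** 2597–2604.

[Chagny *et al.* (2022)] Chagny, G., Channarond, A., Hoang, V. H. and Roche, A. (2022). Adaptive nonparametric estimation of a component density in a two-class mixture model. *J. Statist. Plann. Inference.* **216**. arXiv:2007.15518.

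[Donoho and Jin (2004)] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

[Guedj *et al.* (2009)] Guedj, M., Robin, S., Celisse, A. and Nuel, G. (2009). Kerfdr: a semi-parametric kernel-based approach to local false discovery rate estimation. *BMC Bioinformatics.* **10** 84.

[Jiang and Zhang (2009)] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

[Kot and Schaffer (1986)] Kot, M. and Schaffer, W. M. (1986). Discrete-time growth-dispersal models. *Math. Biosci.* **80** 109–136.

[Mason (1983)] Mason, D. M. (1983). The asymptotic distribution of weighted empirical distribution functions. *Stochastic Process. Appl.* **15** 99–109.

[Nguyen and Matias (2014)] Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. *ESAIM Probab. Stat.* **18**. arXiv:1210.1547.

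[Robin *et al.* (2007)] Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric approach for mixture models: Application to local FDR estimation. Research Report 3, Statistics for Systems Biology Group.

[Shen *et al.* (2018)] Shen, Z., Levine, M. and Shang, Z. (2018). An MM algorithm for estimation of a two component semiparametric density mixture with a known component. *Electron. J. Statist.* **12 (1)**. arXiv:1611.06575.

[Spitzer (1957)] Spitzer, F. (1957). The Wiener–Hopf equation whose kernel is a probability density. *Duke Math. J.* **24** 327–343.

[Storey *et al.* (2004)] Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc. B.* **66** 187–205.

## Appendix

**Proof of Lemma 1.** Put $L_1=L-1$, $\psi(x)=\cos(\pi x/2L_1)\mathbf 1_{|x|\le L_1}$ and $\sigma=(\psi/\phi)P_n$. Write $z_i=(\psi/\phi)(X_i)$ and $\tau_i=\tau(X_i)$. As in Picone's inequality, we use $2z_iz_j\le z_i^2\tau_j/\tau_i+z_j^2\tau_i/\tau_j$. Since $u/\tau=u+\phi$, it gives
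$$\lambda\int K\sigma\,d\sigma\le P_n(\psi^2/\phi)+P_n(\psi^2u/\phi^2).$$
Since $K$ is positive definite,
$$\int K\sigma\,d\sigma\ge2P_n\big((\psi K\psi)/\phi\big)-\int\psi K\psi .$$

By (3), a Lipschitz function $w$ supported in $[-L_1,L_1]$ satisfies $|(P_n-P_0)(w)|\le C\rho\int\sqrt\phi\,|w'|$. For $w=\psi^2/\phi$ and $w=(\psi K\psi)/\phi$, this error is $\lesssim\rho/\sqrt{\phi(L)}=\omega h^2$. For $w=\psi^2u/\phi^2$, we have $P_0(w)\le m/\phi(L_1)=\omega h^2$, and the error is $\lesssim\rho\,\phi(L_1)^{-3/2}m/h=\omega h^2$. Thus
$$\lambda\Big(\int\psi K\psi-\omega h^2\Big)\le\|\psi\|^2+\omega h^2 .$$
Finally $\|\psi\|^2=L_1$ and $\int\psi K\psi\ge\|\psi\|^2-\frac{h^2}2\|\psi'\|^2=L_1\big(1-\pi^2h^2/(8L_1^2)\big)$. ■

**Proof of Lemma 2.** Put $w=u\tau$, so that $P_0(w)=\|u\|^2-\int u^2\tau$. We bound $(P_n-P_0)(w)$ from above. Note that $\rho^4/h^2=\omega a^2h^2$.

*The interval $[-T,T]$.* Define
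$$\ell=\min\{1,(h^4\phi/\rho^2)^{1/3}\},\qquad\Delta=\rho\sqrt{\phi\ell}.$$
Here $\ell\ge h$ and $\phi\ell\ge\rho^2$. Cut $[-T,T]$ into $\lceil2T^2\rceil$ equal blocks, on each of which $\phi$ varies by a factor at most $e$. Cut each block into as few equal cells as possible of length at most the minimum of $\ell$ on the block. For $x$ in a cell $I$, we have $\ell(x)/(CT)\le|I|\le\ell(x)$. By (A), $|P_n(I')-P_0(I')|\le C\Delta(x)$ for every subinterval $I'$ of $I$.

Integrating by parts from a point where $w$ is minimal on the closure of $I$, we get
$$\Big|\int_Iw\,d(P_n-P_0)\Big|\le C\int_I\Delta\Big(\frac w{|I|}+|w'|\Big).$$
Now $w'=\tau(2-\tau)u'+x\tau^2\phi$, so $|w'|\le2\tau|u'|+Tw$. The sum over cells is therefore
$$\lesssim\int_{-T}^T\big(V+\Delta\tau|u'|\big),\qquad V:=\rho\sqrt{\phi/\ell}\;w .$$
From $\tau^2\phi\le w$ and $\ell^3\le h^4\phi/\rho^2$, we obtain $\Delta^2\tau^2/h^2\le V$. By Young's inequality, the sum is at most
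$$\int_{-T}^T\Big(\frac{h^2}Lu'^2+CL^CV\Big).$$
Since $\tau\phi\le u$,
$$V\le\begin{cases}(u^2\tau)^{2/3}(\rho^4/h^2)^{1/3}&\text{if }\ell<1,\\ (u^2\tau)^{1/2}(h^2u^2)^{1/4}(\rho^4/h^2)^{1/4}&\text{if }\ell=1.\end{cases}$$
In both cases Young's inequality gives $CL^CV\le\frac12u^2\tau+h^2L^{-3}u^2+\omega a^2h^2$.

*The tail $E=\{|x|>T\}$.* Cut $E$ into cells of length $h$. Each has $P_0(I)\le\rho^2$, hence $P_n(I)\le4\rho^2$. By (3), $h\sum_IP_n(I)^2\le C\rho^4$. Writing $\|\cdot\|_E$ for the norm of $L^2(E)$,
$$\int_Ew\,dP_n\le\sum_IP_n(I)\int_I\Big(\frac uh+|u'|\Big)\le\frac{C\rho^2}h\big(\|u\|_E+h\|u'\|_E\big).$$
At each point, either $\tau\ge1/2$ or $u\le\phi$. So $\|u\|_E^2\le2\int_Eu^2\tau+C\rho^4/h^2$. The tail thus contributes at most $\frac12\int_Eu^2\tau+\frac{h^2}L\|u'\|_E^2+\omega a^2h^2$. Adding the two contributions proves the lemma. ■

**Proof of Lemma 3.** Fix $x$. Let $Y$ take the value $(X_i-x)/h$ with probability proportional to $\tau(X_i)k_h(x-X_i)$. Then $\mathbb EY=hu'(x)/u(x)$ and $\mathbb Ee^{Y^2/2}=k_h(0)/\widehat f(x)$. Jensen's inequality gives the first claim. The second follows from $\Lambda\Lambda'=-u'/u$. ■

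**Proof of Lemma 4.** Here $1/h\le L$. Put $v=\tau\phi=u(1-\tau)$ and $e=u-\lambda Kv$, so that
$$e(x)=\lambda(P_n-P_0)\big(\tau\,k_h(x-\cdot)\big).$$
Theorem 1 gives $\Lambda(0)\lesssim1$. By Lemma 3, $|\tau'|\le\tau|u'/u+x|\lesssim\tau$ on $[-T,T]$. Also $\tau\sqrt\phi\le\sqrt u\lesssim\sqrt a$. Integration by parts and (3) then give
$$\sup|e|+\sup|e'|\lesssim\rho\sqrt a+\rho^2=\omega a .$$
Consequently, for any $x_0$,
$$\int_{x_0}^\infty(\lambda v-u)u'=\lambda^2H+\omega a^2,\qquad H:=\int_{x_0}^\infty(v-Kv)(Kv)' . \tag{12}$$

We next show that $H$ is controlled by $v'$ near $x_0$. We have $v-Kv=S*v'$, where $S(x)=\mathbf 1_{x>0}-\Phi(x/h)$ is odd and $|S(x)|\le e^{-x^2/2h^2}$. Hence $H=\iint B(y,z)v'(y)v'(z)\,dy\,dz$, with
$$B(y,z)=\frac12\int_{x_0}^\infty\big[S(x-y)k_h(x-z)+S(x-z)k_h(x-y)\big]dx .$$
The bracket has integral zero over $\mathbb R$, because $S*k_h$ is odd. To bound $|B|$ we may thus integrate over the side of $x_0$ that does not contain $(y+z)/2$. The bracket is at most $Ch^{-1}e^{-[(x-y)^2+(x-z)^2]/2h^2}$ in absolute value, so
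$$|B(y,z)|\le Ce^{-[(y-x_0)^2+(z-x_0)^2]/2h^2},\qquad |H|\le Ch^2K(v'^2)(x_0).$$

Now $v'=(1-\tau)^2u'-x\tau^2\phi$. In absolute value, the last term is at most $\omega a$ for $|x|\le L/2$, and is $\lesssim a$ everywhere. We use the $H^1$ convergence in Theorem 1 and $f_\infty'(0)=0$. For small fixed $\eta$, the average of $K(v'^2)$ over $[-\eta L,\eta L]$ is at most $(C\eta^2+o(1))a^2/L^4$. Letting $\eta\to0$ slowly, we find $x_0=o(L)$ with $H=o(b^2)$.

Finally $\lambda v-u=(\lambda-1)u-\lambda\tau u$. By (12) and Theorem 1,
$$-\lambda\int_{x_0}^\infty\tau uu'=\frac{\lambda-1}2u(x_0)^2+o(b^2)\sim\frac12\cdot\frac{\pi^2h^2}{8L^2}\Big(\frac{\pi a}{4L}\Big)^2=\frac{b^2}2.\qquad■$$

**Proof of Lemma 5.** Put $t=1-1/M$. Let $B=\max_i\phi(X_i)(\tau(X_i)-t)$ be attained at $j$, and suppose that $B>\phi(s)$. Then $|X_j|<s$ and $\tau(X_j)>t$. Since $\tau\le t+B/\phi$ at all observations, we have at $X_j$
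$$\frac{\tau\phi}{1-\tau}=u\le M(t\phi+B)=M\tau\phi .$$
This gives $\tau(X_j)\le t$, a contradiction. So $B\le\phi(s)$. ■

**Proof of Lemma 6.** We use the bound for weighted empirical distribution functions ([Mason (1983)])
$$A'_n:=\sup_y\frac{n^{1/3}|D(y)|}{\Phi(-|y|)^{2/3}}=O_P(1).$$
Let $w(y)$ be either $k_h(x-y)/\phi(x)$ or $k_h(x-y)/\phi(y)$. In both cases $P_0(w)\le e^{h^2x^2/2}$.

Write $y=x+hz$. Since $h|x|$ is bounded, $\log\phi(y)$ and $\log\Phi(-|y|)$ differ from their values at $x$ by at most $C|z|+h^2z^2$. Moreover $|w'|\le C(1+|z|)w/h$, and $h\to0$. Therefore
$$|(P_n-P_0)(w)|\le\int|D||w'|\le CA_n'\big(n\Phi(-|x|)\big)^{-1/3}\,\frac{\Phi(-|x|)}{h\phi(x)} .$$
For $|x|\ge\sqrt{\log n}$ the last ratio is bounded. For smaller $|x|$ the whole expression is $o_P(1)$, uniformly. ■

**Proof of Lemma 7.** We may argue along any sequence of data sets satisfying (A), (7) and $a=n^{-\beta+o(1)}$. By reflection, it suffices to bound $1-\tau(x_0)$ for an arbitrary sequence $x_0\in[s,s+1]$.

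Put $s_0=\sqrt{q/\beta}>1$ and $L_0=x_0/s_0\sim L$, and fix $s_2\in(s_0,1/\sqrt\beta)$. Choose a $C^2$ function $Q$ with
$$Q(s_0)=0,\qquad Q<0\text{ elsewhere},\qquad Q'\le1/4,\qquad Q'(s_2)\le-A,$$
where the constant $A$ is chosen below. Fix $\eta\in(0,1/4)$ such that $Q\le-2\eta$ on $[1-\eta,1]$.

Let $t(x)=\exp\{L_0^2Q(x/L_0)\}$, and let $x_1$ minimize $\tau/t$ on $J=[(1-\eta)L_0,s_2L_0]$. Then
$$\tau(x_1)\le\tau(x_1)/t(x_1)\le\tau(x_0)<1. \tag{13}$$
On $[(1-\eta)L_0,(1-\eta/2)L_0]$, Theorem 1 gives $\tau\ge e^{-(\eta+o(1))L_0^2}>t$. Hence $x_1>(1-\eta/2)L_0$, and
$$p:=-(\log(t\phi))'(x_1)=x_1-L_0Q'(x_1/L_0)\ge L_0/2 .$$

By (7), for small $\kappa>0$, we have $P_n(I)\sim P_0(I)$ uniformly over intervals $I\subset J$ with length of order $n^{-\kappa}$. On such intervals within $O(h)$ of $x_1$, the function $t\,k_h(x_1-\cdot)$ varies by a factor $1+o(1)$. Insert the bound $\tau\ge t\,\tau(x_1)/t(x_1)$, valid on $J$, into (2). For every fixed $Z$, this gives
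$$\frac1{1-\tau(x_1)}\ge(1-o(1))\int_{|z|\le Z,\ x_1-hz\in J}\phi(z)\,e^{hpz-Ch^2z^2}dz. \tag{14}$$
The domain of integration contains $[0,Z]$. If $c=\infty$, then $hp\to\infty$, so $\tau(x_1)\to1$ and (13) concludes.

If $c<\infty$, then $h\to0$. Pass to a subsequence along which $x_1/L_0\to s_1$. Then $hp\to p_\infty=\sqrt{2c\beta}\,(s_1-Q'(s_1))>0$. If $s_1=s_2$, the right side of (14) eventually exceeds $2$, provided $A$ was chosen large enough in terms of $c$ and $\beta$. If $s_1<s_2$, letting $Z\to\infty$ gives
$$\limsup\,(1-\tau(x_1))\le e^{-p_\infty^2/2}<1. \tag{15}$$
In both cases $\tau(x_1)$ stays away from zero, and by (13) so does $t(x_1)$. This forces $s_1=s_0$, so that $Q'(s_1)=0$ and $p_\infty^2=2cq$. The lemma follows from (13) and (15). ■
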